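# Distributed Control of Linear Multi-Channel Systems Whose Model Is Divided Among the Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time multi-channel linear system is considered whose matrices, including the state matrix, depend polynomially on parameters held privately by the agents of a strongly connected network. Each agent's parameters range over a semialgebraic set. Each agent must choose a finite-dimensional linear time-invariant controller from its own parameters and neighbor set alone. The supremum of the convergence rates which can be guaranteed in this way, over all jointly controllable and jointly observable members of the family, is determined. Every rate can be guaranteed if and only if these members form a finite union of product sets. The result is applied to structurally controllable and observable interconnections of scalar subsystems, with a prescribed zero–nonzero pattern, in which each agent knows only its own equations. Two graph coloring tests decide whether every rate, only stability, or nothing can be guaranteed. Set-point control is also treated. The controllers constructed may have very large dimension.

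## I. Introduction

The standard regulator for a controllable and observable system $\dot x=Ax+Bu$, $y=Cx$ is
$$\dot z=(A+BF+KC)z-Ky,\qquad u=Fz,$$
where $A+BF$ and $A+KC$ are stability matrices. This regulator is centralized in two senses: one processor handles all of the signals, and one designer knows all of the model. Wang, Fullmer, Liu and Morse [1] removed the first kind of centralization for every jointly controllable, jointly observable multi-channel system with a strongly connected neighbor graph. Their gains are still computed from the whole model, and they close by doubting that this can be avoided without very restrictive assumptions. The purpose of this paper is to identify the assumptions needed when the model is divided among the agents, so that no agent need know even $A$.

Two observations drive the answer. A signal which passes through all of the agents can be multiplied by a product of their private numbers, so the network can apply a gain which no agent knows. On the other hand, each agent chooses without seeing the others' data, so failure on one unstabilizable system spreads to a product set of systems. For continuous-time polynomial families and linear time-invariant controllers, these observations lead to matching bounds on the guaranteed rate.

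## II. The Problem

There are $m>1$ agents. Agent $i$ knows a vector $\theta_i$ in a nonempty semialgebraic set $\Theta_i\subset\mathbb R^{d_i}$. Write $\theta=(\theta_1,\dots,\theta_m)$ and $\Theta=\Theta_1\times\dots\times\Theta_m$. The process is
$$\dot x=A(\theta)x+\sum_{i=1}^mB_i(\theta)u_i,\qquad y_i=C_i(\theta)x,\tag{1}$$
where $x\in\mathbb R^n$ and all entries are polynomials in $\theta$. Some $B_i$ and $C_i$ may be zero. The polynomials, the sets $\Theta_i$ and the number $m$ are public. Put $B=[B_1\ \cdots\ B_m]$ and $C=\operatorname{column}\{C_1,\dots,C_m\}$. A prime denotes transposition.

An eigenvalue of $A$ is *hidden* if it is uncontrollable for $(A,B)$ or unobservable for $(C,A)$. Let $h(\theta)$ be the largest real part of a hidden eigenvalue, with $h=-\infty$ if there is none. Call $\theta$ *admissible* if there is none, and let $\mathcal G$ be the set of admissible points. With $\mathcal C$ and $\mathcal O$ the controllability and observability matrices, the polynomial
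$$\delta=\det(\mathcal C\mathcal C')\det(\mathcal O'\mathcal O)$$
is positive on $\mathcal G$ and zero on the rest of $\Theta$.

As in [1], $\mathcal N_i$ is the set of agent $i$'s neighbors, itself included. The neighbor graph $\mathbb N$ has an arc from $j$ to $i$ when $j\in\mathcal N_i$. Agent $i$ measures $y_i$, receives its neighbors' controller states, and uses a controller
$$\dot z_i=\sum_{j\in\mathcal N_i}E_{ij}z_j+K_iy_i,\qquad u_i=\sum_{j\in\mathcal N_i}F_{ij}z_j+D_iy_i.\tag{2}$$

A *local design* is a list of $m$ rules, the $i$th of which assigns the matrices in (2) to the pair $(\theta_i,\mathcal N_i)$. The rules need not be continuous or measurable. The dimension of $z_i$ may also depend on $(\theta_i,\mathcal N_i)$, in which case each $E_{ij}$ and $F_{ij}$ is truncated or padded with zero columns to fit $z_j$. The design has *fixed order* if the dimensions are constant.

A design has *rate* $\alpha\in\mathbb R$ *on* $\mathcal S\subset\Theta$ if all closed-loop eigenvalues have real part less than $-\alpha$, for every $\theta\in\mathcal S$ and every strongly connected $\mathbb N$. When no set is named, $\mathcal S=\mathcal G$. A design with rate $0$ is *stabilizing*. The problem is to find the supremum $\alpha^*$ of the rates of local designs, with $\sup\emptyset=-\infty$.

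### A. Design with Limited Model Information

A designer who knows $\theta$ and $\mathbb N$ can obtain any rate [1], [2]. Kim, Lee and Shim [3] let each agent build its controller from $(A,B_i,C_i)$ on an undirected graph. Their agents all know $A$, exchange estimates of the solution of a Lyapunov equation, and adjust their gains on line, so the controllers are not of the form (2). The recent time-invariant scheme in [4] keeps inputs and feedback gains private during operation, but its synthesis uses the full model.

Langbort and Delvenne [5] and Farokhi, Langbort and Johansson [6] study designers who each know one row or block row of the model. Their main results concern fully actuated discrete-time systems with state feedback. There, stabilization is immediate and the issue is quadratic cost.

The question here is whether stabilization is possible at all, and at what rate. The answer depends on how the inadmissible points lie relative to the product structure of $\Theta$. Some facts about systems over rings are needed first.

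## III. Separable Controllers

Call a function on $\Theta$ *separable* if it is a finite sum of products $f_1(\theta_1)\cdots f_m(\theta_m)$, where the $f_i$ are arbitrary real-valued functions. The separable functions form a ring $\mathcal R$ containing the polynomials. A *separable controller* is a centralized controller $\dot z=Ez+Ky$, $u=Fz+Dy$ with entries in $\mathcal R$. Its rate is defined as above, using the closed-loop matrix
$$A_{\rm cl}=\begin{bmatrix}A+BDC&BF\\KC&E\end{bmatrix}.\tag{3}$$

Let $\mathcal J_c$ and $\mathcal J_o$ be the ideals of all $\chi$ and $\psi$ in $\mathcal R[s]$, respectively, for which the equations
$$\chi I=(sI-A)U+BV,\qquad \psi I=\bar U(sI-A)+\bar VC\tag{4}$$
have solutions over $\mathcal R[s]$. Thus $\mathcal J_c$ is the annihilator of the module
$$\mathcal Q=\mathcal R[s]^n/\operatorname{im}[\,sI-A\ \ B\,].$$
The columns of each $A^kB$ vanish in $\mathcal Q$, and $\det(\mathcal C\mathcal C')I=\mathcal C\mathcal C'\operatorname{adj}(\mathcal C\mathcal C')$. Hence $\delta\in\mathcal J_c$. Dually, $\delta\in\mathcal J_o$.

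Loops will be closed by means of the identity
$$\det(sI-A_0-B_0C_0)=\det(sI-A_0)\det(I-H),\qquad H=C_0(sI-A_0)^{-1}B_0,\tag{5}$$
which does not require minimality. The following lemma is a form of the regulation criteria of Emre [7] and of Khargonekar and Sontag [8]. A proof is included for completeness.

**Lemma 1.** *A separable controller with rate $\alpha$ on $\mathcal S$ exists if and only if $\mathcal J_c$ and $\mathcal J_o$ each contain a monic polynomial whose roots have real parts less than $-\alpha$ throughout $\mathcal S$.*

**Proof of Lemma 1:** Given the controller, multiply $sI-A_{\rm cl}$ by its adjugate on either side. The upper left blocks show that $\det(sI-A_{\rm cl})$ belongs to both ideals.

Conversely, let $\chi$ and $\psi$ be such polynomials. After multiplication by powers of $s+\alpha+1$, their degrees exceed $n$. Put $a=\det(sI-A)$. Dividing $V$ and $\bar V$ by $a$, and absorbing the quotients into $U$ and $\bar U$ by means of $\operatorname{adj}(sI-A)$, we may assume that $V$ and $\bar V$ have degree less than $n$. By (4), $U$ and $\bar U$ then have leading coefficient $I$ and degrees $\deg\chi-1$ and $\deg\psi-1$.

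The two systems
$$\hat x=\psi^{-1}(\bar UBu+\bar Vy),\qquad u=-VU^{-1}\hat x$$
are strictly proper. Their block companion realizations have entries in $\mathcal R$ and characteristic polynomials $\psi^n$ and $\det U$. By (4), the transfer matrix from $u$ to $\hat x$, with the process included, is $(sI-A)^{-1}B$. By (5), the closed-loop characteristic polynomial is
$$a\,\psi^n\det U\,\det\big(I+(sI-A)^{-1}BVU^{-1}\big)=(\chi\psi)^n.\qquad\blacksquare$$

## IV. Locally Designed Distributed Control

The central technical fact is that the network can do whatever a separable controller can do. Neither a bound on the parameters nor a uniform stability margin is required.

**Proposition 1.** *For any $\mathcal S\subset\Theta$ and $\alpha\in\mathbb R$, there is a fixed-order local design with rate $\alpha$ on $\mathcal S$ if and only if there is a separable controller with rate $\alpha$ on $\mathcal S$.*

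A *box* is a set $S_1\times\dots\times S_m$ with arbitrary $S_i\subset\Theta_i$. These are the rectangles of communication complexity [9]. Call a subset of $\Theta$ *excludable* if it is covered by finitely many boxes, none of which meets $\mathcal G$.

**Theorem 1.** *For the family (1), the following hold.*

1. *If a local design has rate $\alpha$, even for just one neighbor graph, then $\{h>-\alpha\}$ is excludable.*
2. *If $\{h\ge-\alpha\}$ is excludable, then some fixed-order local design has rate $\alpha$.*
3. *Local designs of every rate exist if and only if $\mathcal G$ is a finite union of boxes.*

*Consequently*
$$\alpha^*=\sup\big\{\alpha:\ \{h>-\alpha\}\text{ is excludable}\big\}.\tag{6}$$

For example, let $\dot x=\lambda x+b(\theta_1,\theta_2)u_1$ and $y_1=x$, with $\lambda$ public and $\theta_1,\theta_2\in\mathbb R$. If $b=\theta_1\theta_2$ or $b=1+(\theta_1-\theta_2)^2$, then $\mathcal G$ is a box and every rate is possible. If $b=\theta_1-\theta_2$, a box which misses $\mathcal G$ has at most one point, and $\alpha^*=-\lambda$.

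Proposition 1 rests on the next lemma.

**Lemma 2.** *Let $L=m^2$, $\nu\ge L$ and $M=m\nu$. Let $\pi=\prod_q(s+\gamma_q)^\nu$, where $\gamma_q$ is a function of $\theta_q$. Let $p\in\mathcal R[s]$ have degree at most $M-L$, and let $i,j$ be agents. There is a locally designed system of fixed order with the following properties. Its scalar input enters at agent $j$, and its output is a sum of components of agent $i$'s state. For every $\theta$ and every strongly connected $\mathbb N$, its transfer function is $p/\pi$ and its characteristic polynomial is a power of $\pi$.*

**Proof of Lemma 2:** By parallel connection it suffices to treat $p=f_1(\theta_1)\cdots f_m(\theta_m)s^k$ with $k\le M-L$.

Fix a strongly connected graph $\mathbb H$ on the agents. It has a walk $j=w_1,\dots,w_\ell=i$ which visits every vertex, with $\ell\le m(m-1)+1\le L$. Choose integers $\nu_t\ge1$ which sum to $\nu$ over the visits to each vertex. Since $\sum_t(\nu_t-1)=M-\ell\ge k$, there are integers $0\le k_t<\nu_t$ with sum $k$. Give agent $w_t$ the strictly proper filter
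$$s^{k_t}/(s+\gamma_{w_t})^{\nu_t},$$
multiplied by $f_{w_t}$ if this is the first visit to $w_t$. Realize it in dimension $\nu_t$, with its output as its first state component. The input of filter $t+1$ is this component of filter $t$. The resulting chain has transfer function $p/\pi$ and characteristic polynomial $\pi$.

Now build one chain for every strongly connected $\mathbb H$ and add the outputs. An agent whose neighbor set differs from its neighbor set in $\mathbb H$ sets the inputs of its filters in that chain to zero. Every chain still has characteristic polynomial $\pi$. Since each chain visits every agent, all chains other than the one with $\mathbb H=\mathbb N$ have transfer function zero. Each agent has used only its own parameters and neighbor set. $\blacksquare$

**Proof of Proposition 1:** On a fixed graph, a fixed-order local design is a separable controller. This proves necessity.

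For sufficiency we may take $\alpha=0$: add $\alpha I$ to $A$ and $E$, and subtract it from each $E_{ii}$ at the end. Next append to the process the integrators $\dot z=v$, one for each state of the separable controller. Assign $z$ and $v$ to agent 1, which will house these integrators in its own controller. Keeping the same notation for the enlarged process, we have a matrix $D$ over $\mathcal R$ for which $A+BDC$ is a stability matrix on $\mathcal S$.

*The control law.* Put $a=\det(sI-A)$ and $P=C(sI-A)^{-1}B$. At $s=\infty$,
$$(I-DP)^{-1}=I+\sum_{j\ge1}S_js^{-j},\qquad S_j=DC(A+BDC)^{j-1}B.$$
Take $\nu=L+n$ in Lemma 2, with functions $\gamma_i\ge1$ to be chosen below. Write $\pi=\sum_l\pi_ls^{M-l}$ and define
$$T=\pi I+\sum_{k=1}^LT_ks^{M-k},\qquad T_k=\sum_{j=1}^k\pi_{k-j}S_j.$$
Then $T=\pi(I-DP)^{-1}+O(s^{M-L-1})$, so
$$T(I-DP)=\pi I+O(s^{M-L-1}).\tag{7}$$

Divide by the monic polynomial $a$ to get $TD=aW+Y$ with $\deg Y<n$. Set $X=T-W(aP)$. Both $X$ and $Y$ are matrices over $\mathcal R[s]$, and
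$$X-YP=T(I-DP).\tag{8}$$
Since $M-L\ge n$, equations (7) and (8) show that $\pi I-X$ and $Y$ have degree at most $M-L$. Lemma 2 therefore implements, entry by entry, the law
$$u=\frac{\pi I-X}{\pi}\,u+\frac Y\pi\,y.$$
Each component of $u_i$ is a sum of components of agent $i$'s state, so the controllers have the form (2).

With the loop opened at $u$, the characteristic polynomial is $a\pi^N$ for some integer $N$. The loop transfer matrix is $H=I-(X-YP)/\pi$. By (5) and (8), the closed-loop characteristic polynomial is
$$\pi^N\det(T/\pi)\,\det(sI-A-BDC).\tag{9}$$

*The choice of the $\gamma_i$.* Let $\gamma=\max_i\gamma_i$ and $\sigma=\sum_{j=1}^L\|S_j\|$. Since $|\pi_l|\le2^M\gamma^l$ and $\gamma\ge1$, we have $\|T_k\|\le2^M\gamma^{k-1}\sigma$.

If $\operatorname{Re}s\ge0$, then $|s+\gamma_i|\ge\max\{|s|,\gamma_i\}$. Hence $|\pi(s)|\ge\gamma^k|s|^{M-k}$ for $k\le\nu$, and
$$\|T(s)/\pi(s)-I\|\le2^ML\sigma/\gamma,\qquad\operatorname{Re}s\ge0.\tag{10}$$

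The entries of the $S_j$ are separable and do not involve the $\gamma_i$. Since $|f_1\cdots f_m|\le\sum_i|f_i|^m$, there are functions $\phi_i(\theta_i)\ge0$ with $2^ML\sigma\le\sum_i\phi_i$. Let agent $i$ take $\gamma_i=1+m\phi_i$. The right side of (10) is then less than one for every $\theta$. Thus (9) has no root in the closed right half plane when $\theta\in\mathcal S$. $\blacksquare$

Theorem 1 requires three more lemmas. Besides the Tarski–Seidenberg theorem, they use two facts from [10, Propositions 2.9.10 and 2.6.2].

- **(F1)** A semialgebraic set is a finite union of semialgebraic sets, each analytically diffeomorphic to an open cube or a point.
- **(F2)** A continuous semialgebraic function on a closed semialgebraic subset of $\mathbb R^d$ is bounded in absolute value by $c(1+\|\theta\|^2)^k$ for some $c>0$ and integer $k\ge0$.

**Lemma 3.** *If a local design has rate $\alpha$ for one neighbor graph, then $\{h>-\alpha\}$ is covered by countably many boxes which miss $\mathcal G$.*

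**Proof of Lemma 3:** Fix the graph. Agent $i$'s list of matrices $k_i(\theta_i)$ lies in a countable disjoint union $\mathcal K_i$ of Euclidean spaces, one for each choice of sizes. Fix a countable base for the topology of $\Theta_i\times\mathcal K_i$. The largest real part of a closed-loop eigenvalue is a continuous function on $\prod_i(\Theta_i\times\mathcal K_i)$.

Suppose $h(\theta^0)>-\alpha$. A hidden eigenvalue is an eigenvalue of (3) for every controller. Hence there are basic open sets $O_i\ni(\theta_i^0,k_i(\theta_i^0))$ on whose product this function exceeds $-\alpha$. The box
$$\prod_i\{\theta_i:(\theta_i,k_i(\theta_i))\in O_i\}$$
contains $\theta^0$. The design fails at each of its points, so it misses $\mathcal G$. There are only countably many choices of $(O_1,\dots,O_m)$. $\blacksquare$

For $Z\subset\Theta$, let $\operatorname{box}(Z)$ be the product of the projections of $Z$ on the $\Theta_i$.

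**Lemma 4.** *Suppose $Z\subset\Theta$ is covered by countably many boxes which miss $\mathcal G$.*

1. *If $Z$ is the image of a connected open set $\Omega\subset\mathbb R^k$ under an analytic map, then $\delta=0$ on $\operatorname{box}(Z)$.*
2. *If $Z$ is semialgebraic, then it is covered by finitely many semialgebraic boxes which miss $\mathcal G$.*

**Proof of Lemma 4:** Suppose $\delta$ vanishes on $\prod_iS_i$. Passing to the Zariski closure $\bar S_i$ in one factor at a time shows that it vanishes on $\prod_i\bar S_i$.

In the first case, the preimages of countably many such algebraic products are closed and cover $\Omega$. By Baire's theorem one of them has an interior point. By the identity theorem it is all of $\Omega$. The corresponding product contains $Z$, and hence contains $\operatorname{box}(Z)$.

In the second case, apply this to each piece $Z_l$ given by (F1). The sets $\operatorname{box}(Z_l)$ are the required boxes. $\blacksquare$

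The proof also gives a finite test: a semialgebraic set is excludable if and only if $\delta$ vanishes on $\operatorname{box}(Z_l)$ for each of its pieces.

Sontag [11] obtained polynomial stabilizing gains for polynomial families of controllable pairs. The next lemma combines the same high-gain idea with an induction, because here the controllable subspace may change dimension.

**Lemma 5.** *Let $A$ and $B$ be polynomial matrices, with $(A,B)$ stabilizable at each point of a real algebraic set $\mathcal V$. There is a polynomial matrix $F$ for which $A+BF$ is a stability matrix throughout $\mathcal V$.*

**Proof of Lemma 5:** Call a pair $(W,\kappa)$, with $W$ symmetric and $\kappa$ scalar, *feasible* at a point if
$$\Lambda(W,\kappa)=\operatorname{diag}\{W,\ \kappa BB'-AW-WA'\}$$
is positive definite there. It suffices to find a polynomial pair which is feasible on $\mathcal V$. Indeed, (F2) then gives a polynomial $\rho$ with $2\rho\det W\ge\kappa$ on $\mathcal V$, and $F=-\rho B'\operatorname{adj}W$ satisfies
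$$(A+BF)W+W(A+BF)'=AW+WA'-2\rho(\det W)BB'\prec0.$$

Descending chains of algebraic sets terminate. We may therefore assume that $\mathcal V\neq\emptyset$ and that each proper algebraic subset of $\mathcal V$ has a feasible polynomial pair.

Choose a point of $\mathcal V$ at which $\mathcal C$ attains its largest rank $r$ on $\mathcal V$. Form a matrix $\Xi$, nonsingular at that point, from $r$ columns of $\mathcal C$ followed by $n-r$ constant columns. Let $\mathcal V_1=\mathcal V\cap\{\det\Xi=0\}$. Call a function *regular* if it is a quotient of polynomials whose denominator has no zero on $\mathcal V\setminus\mathcal V_1$. On that set,
$$\Xi^{-1}A\Xi=\begin{bmatrix}A_c&*\\0&A_u\end{bmatrix},\qquad\Xi^{-1}B=\begin{bmatrix}B_c\\0\end{bmatrix},$$
where the blocks are regular, $(A_c,B_c)$ is controllable, and $A_u$ is a stability matrix.

Following Bass's method (see [3, Lemma 1]), put $\beta=1+\operatorname{tr}A_cA_c'$ and solve
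$$(A_c+\beta I)\Gamma+\Gamma(A_c+\beta I)'=2B_cB_c'.$$
Then $\Gamma\succ0$, and $F_0=[-B_c'\Gamma^{-1}\ \ 0]\,\Xi^{-1}$ stabilizes $(A,B)$. If $r=0$, take $F_0=0$. Let $W_0\succ0$ solve
$$(A+BF_0)W_0+W_0(A+BF_0)'=-2I,$$
and put $J=F_0W_0$ and $\kappa_0=1+\operatorname{tr}J'J$. All of these are regular by Cramer's rule. Moreover,
$$\kappa_0BB'-AW_0-W_0A'=2I+\kappa_0(B+J'/\kappa_0)(B+J'/\kappa_0)'-J'J/\kappa_0\succeq I.$$
Multiply $(W_0,\kappa_0)$ by $(g\det\Xi)^2$, where $g$ is a common denominator with no zero on $\mathcal V\setminus\mathcal V_1$. The result is a polynomial pair $(W_2,\kappa_2)$ which is feasible on $\mathcal V\setminus\mathcal V_1$ and zero on $\mathcal V_1$.

By induction, some polynomial pair $(W_1,\kappa_1)$ is feasible on $\mathcal V_1$. Write $\Lambda_l=\Lambda(W_l,\kappa_l)$. The subset $\mathcal D\subset\mathcal V$ on which $\Lambda_1$ is not positive definite is closed, semialgebraic and disjoint from $\mathcal V_1$. By (F2), some positive polynomial $\eta$ exceeds $\|\Lambda_1\|/\lambda_{\min}(\Lambda_2)$ on $\mathcal D$. Then $\Lambda_1+\eta\Lambda_2\succ0$ on $\mathcal D$. The same holds on $\mathcal V\setminus\mathcal D$, where $\Lambda_1\succ0$ and $\Lambda_2\succeq0$. Since $\Lambda$ is linear, $(W_1+\eta W_2,\kappa_1+\eta\kappa_2)$ is feasible on $\mathcal V$. $\blacksquare$

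**Proof of Theorem 1:** The sets $\{h>-\alpha\}$ and $\{h\ge-\alpha\}$ are semialgebraic. Statement 1 follows from Lemmas 3 and 4.

For statement 2, use Lemma 4 to cover $\{h\ge-\alpha\}$ by finitely many semialgebraic boxes which miss $\mathcal G$. The complement $\mathcal S$ of their union contains $\mathcal G$. It is a finite disjoint union of semialgebraic boxes, and $h<-\alpha$ on it.

Let $\prod_iS_i$ be one of these disjoint boxes. Write $S_i$ as a finite union of sets defined by polynomial equations and strict inequalities. Replacing each inequality $g>0$ by $t^2g=1$, with a new variable $t$, exhibits $S_i$ as the projection of an algebraic set $\mathcal V_i$. Apply Lemma 5 on $\prod_i\mathcal V_i$ to $(A+\alpha I,B)$ and to $(A'+\alpha I,C')$. Compose the resulting polynomial gains with any sections $S_i\to\mathcal V_i$, and extend them by zero outside the box. Their entries are separable.

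Summing over the boxes gives $F$ and $K$ over $\mathcal R$ such that $A+BF+\alpha I$ and $A+KC+\alpha I$ are stability matrices on $\mathcal S$. The regulator of Section I is then a separable controller with rate $\alpha$ on $\mathcal S$, and Proposition 1 applies.

Formula (6) follows from statements 1 and 2, because $\{h\ge-\alpha\}\subset\{h>-\alpha_1\}$ whenever $\alpha<\alpha_1$.

For statement 3, note that the complement of a finite union of boxes is again such a union. If $\mathcal G$ is such a union, statement 2 therefore applies for every $\alpha$. Conversely, suppose every rate is possible. Then $\Theta\setminus\mathcal G=\bigcup_{k\ge1}\{h>-k\}$ is covered by countably many boxes which miss $\mathcal G$. By Lemma 4 it is a finite union of boxes, and so is $\mathcal G$. $\blacksquare$

The proof has two further consequences. First, every rate is possible on any compact subset of $\mathcal G$, since such a subset is covered by finitely many semialgebraic boxes contained in $\mathcal G$.

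Second, a preliminary exchange of bits cannot raise $\alpha^*$, provided the protocol is deterministic and halts for every $\theta\in\Theta$, admissible or not. There are countably many transcripts, and the points producing a given transcript form a box [9]. The argument of Lemma 3 applies within each of these boxes, so statement 1 remains true.

## V. Interconnected Scalar Subsystems

This section treats the row-by-row division of the model used in [5], [6], without assuming that every subsystem is actuated or sensed. Let $n=m$ and
$$\dot x_i=\sum_{j=1}^ma_{ij}x_j+b_iu_i,\qquad y_i=c_ix_i.\tag{11}$$
The zero–nonzero pattern is public. It consists of a directed graph $\mathbb A$ and two vertex sets $\mathcal U$ and $\mathcal Y$. The graph may have self-arcs and is unrelated to $\mathbb N$. We have $a_{ij}\ne0$ exactly when $\mathbb A$ has an arc from $j$ to $i$, $b_i\ne0$ exactly when $i\in\mathcal U$, and $c_i\ne0$ exactly when $i\in\mathcal Y$. The vector $\theta_i$ lists the nonzero coefficients in agent $i$'s equations, each of which ranges over $\mathbb R\setminus\{0\}$.

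Color some vertices black and the rest white, and consider three rules. A vertex with a self-arc counts as its own out-neighbor.

- **(R0)** If any vertex has exactly one white out-neighbor, that out-neighbor turns black.
- **(R1)** If a black vertex has exactly one white out-neighbor, that out-neighbor turns black.
- **(R2)** A white vertex with no white out-neighbor turns black.

The pattern passes the *nonzero test* if (R1) and (R2) can blacken all vertices, both from $\mathcal U$ in $\mathbb A$ and from $\mathcal Y$ in the reverse of $\mathbb A$. It passes the *zero test* if (R0) can do the same. Together these are the known conditions for strong structural controllability and observability [12], in zero forcing form [13], [14]. Each test turns out to have its own meaning for local design.

**Theorem 2.** *Suppose that at least one system (11) with the given pattern is admissible.*

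1. *If the nonzero test fails, no local design has any rate $\alpha\in\mathbb R$. In particular, none is stabilizing.*
2. *If the nonzero test is passed and the zero test fails, some fixed-order local design is stabilizing, but no local design has a positive rate.*
3. *If both tests are passed, there are fixed-order local designs of every rate.*

**Proof of Theorem 2:** We first recall what the tests detect. Only controllability is discussed, since observability is dual. An uncontrollable eigenvalue $\lambda$ corresponds to a vector $w\ne0$ which vanishes on $\mathcal U$ and satisfies
$$\sum_iw_ia_{ij}=\lambda w_j\quad\text{for all }j.\tag{12}$$
If $\lambda\ne0$, rules (R1) and (R2) preserve the property that $w$ vanishes on the black vertices. If $\lambda=0$, so does (R0). When both tests are passed, therefore, $\mathcal G=\Theta$, and statement 3 follows from Theorem 1.

Suppose (R1) and (R2) stall, and let $w$ be the indicator vector of the nonempty white set. Each black vertex has either no white out-neighbor or at least two. Each white vertex has at least one. Nonzero weights satisfying (12) with $\lambda=1$ can thus be chosen column by column. If (R0) stalls, the same construction works with $\lambda=0$.

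*The negative assertions.* Let $\theta^0$ have the hidden eigenvalue $\lambda$, where either $\lambda=1$ and $\alpha$ is arbitrary, or $\lambda=0$ and $\alpha>0$. Let $Z$ be the set of systems with coefficients
$$a_{ij}=\tau t_ia^0_{ij}/t_j,\qquad b_i=p_ib_i^0,\qquad c_i=q_ic_i^0,$$
where $\tau>|\alpha|$ and all $t_i,p_i,q_i$ are positive. Diagonal similarity preserves the supports of eigenvectors, so each of these systems has the hidden eigenvalue $\tau\lambda>-\alpha$.

If a local design had rate $\alpha$, Lemmas 3 and 4 would give $\delta=0$ on $\operatorname{box}(Z)$. But the projection of $Z$ on each $\Theta_i$ has nonempty interior. Indeed, $\tau$ adjusts $a_{ii}$ if it is present, $t_j$ adjusts $a_{ij}$ for $j\ne i$, and $p_i,q_i$ adjust $b_i,c_i$. Hence $\delta$ would vanish on a nonempty open set, and so identically. This contradicts $\mathcal G\ne\emptyset$.

*Stabilization when the nonzero test is passed.* In the module $\mathcal Q$, the classes $e_i$ of the unit vectors satisfy
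$$b_ie_i=0,\qquad se_j=\sum_ia_{ij}e_i.$$
Each nonzero coefficient is a unit of $\mathcal R$, because its reciprocal depends on one agent's data. Thus $e_i=0$ for $i\in\mathcal U$. Rules (R1) and (R2) preserve the property that the class of each black vertex is annihilated by a power of $s$. It follows that $s^k\in\mathcal J_c$ for some $k$. Since $\delta\in\mathcal J_c$, also
$$(s+\delta)^k\in\mathcal J_c.$$
This polynomial is monic, and its roots are negative on $\mathcal G$. The same argument applies to $\mathcal J_o$. Lemma 1 and Proposition 1 now give a stabilizing fixed-order local design. $\blacksquare$

All three cases occur.

- A bidirectional path, actuated at one end and sensed at the other, passes both tests.
- A bidirectional path on three vertices with self-arcs, actuated and sensed only at the middle vertex, fails the nonzero test. Almost every such system is admissible, but no local design stabilizes all of the admissible ones.
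- With all three states sensed, the pattern
$$\dot x_1=b_1u_1,\qquad\dot x_2=a_{21}x_1+a_{22}x_2,\qquad\dot x_3=a_{31}x_1+a_{32}x_2$$
passes only the nonzero test. A system with this pattern is admissible exactly when $a_{21}a_{32}\ne a_{22}a_{31}$.

## VI. Distributed Set-Point Control

Following [1], let agent $i$ run the integrator $\dot w_i=y_i-r_i$, where $r_i$ is its constant set-point. With the $w_i$ as outputs, the augmented system has matrices
$$\tilde A=\begin{bmatrix}A&0\\C&0\end{bmatrix},\qquad\tilde B=\begin{bmatrix}B\\0\end{bmatrix},\qquad\tilde C=[\,0\ \ I\,].$$
Let $\mathcal G_0$ be the subset of $\mathcal G$ on which $\begin{bmatrix}A&B\\C&0\end{bmatrix}$ has full row rank. By the Hautus test, as in [1], the augmented system is jointly controllable and jointly observable on $\mathcal G_0$.

**Theorem 3.** *Suppose (1) has a stabilizing fixed-order local design. Then some fixed-order local design stabilizes the augmented system on $\mathcal G_0$. With it, $y_i\to r_i$ for all $i$, all constant set-points, all $\theta\in\mathcal G_0$ and all strongly connected $\mathbb N$.*

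**Proof of Theorem 3:** Proposition 1 and Lemma 1 give monic polynomials $\chi$ and $\psi$ which satisfy (4) and are stable on $\mathcal G$. Direct multiplication shows that
$$s\chi I=(sI-\tilde A)\begin{bmatrix}sU&0\\CU&\chi I\end{bmatrix}+\tilde B\,[\,sV\ \ 0\,],$$
$$\psi I=\begin{bmatrix}\bar U&-\bar V\\0&0\end{bmatrix}(sI-\tilde A)+\begin{bmatrix}s\bar V\\\psi I\end{bmatrix}\tilde C.$$
Let tildes mark the objects associated with the augmented system. Then $\psi\in\tilde{\mathcal J}_o$, while $s\chi$ and $\tilde\delta$ belong to $\tilde{\mathcal J}_c$. Hence $(s+\tilde\delta)\chi\in\tilde{\mathcal J}_c$, and this polynomial is stable on $\mathcal G_0$. Lemma 1 and Proposition 1 supply the design. With constant set-points the closed-loop state converges to an equilibrium, so $y_i-r_i=\dot w_i\to0$. $\blacksquare$

The theorem applies to every pattern which passes the nonzero test. It also applies to $\dot x=-x+(\theta_1-\theta_2)u_1$, $y_1=x$, where neither agent knows the sign of the steady-state gain.

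## VII. Concluding Remarks

For the families and controllers considered here, the doubt expressed in [1] has a precise form. Centralized design can be dispensed with at every rate exactly when the admissible set is a finite union of boxes. For the interconnections of Section V this amounts to strong structural controllability and observability.

Theorem 1 determines $\alpha^*$ but does not say whether a finite $\alpha^*$ is attained. For fixed-order designs, Lemma 1 and Proposition 1 reduce that question to an algebraic one, and Theorem 2 answers it for (11).

The constructions are existence proofs. They use one chain of filters for each separable term and each possible graph, and the least order actually needed is open. They also rely on high gain, so they do not carry over as they stand to discrete time or to networks with transmission delays. The negative results concern linear time-invariant controllers and do not restrict on-line gain adjustment of the kind used in [3].
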